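# Deep Tsetlin Machines Learn What Shallow Ones Cannot Express: Exact Learning of Regular AND–OR Trees with Local Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Tsetlin Machine stacks layers of conjunctive clauses and trains each layer directly on the label, with nothing propagated backwards. We prove that such training can discover structure of unbounded depth. Our targets are regular AND–OR trees, hidden among polynomially many non-informative features. These are read-once formulas of logarithmic depth over independent bits, with one bounded fan-in per level and a bound on the gate probabilities. From class-balanced examples with any fixed label noise rate below 1/2, zero included, a fully connected machine learns such a tree exactly, in polynomial time and with any fixed confidence. The initial state and the feedback rules are the original ones. The machine is run with specificity $s=1$, a polynomially large summation target, and training lengths matched to the signal strength. In contrast, a machine of constant depth needs stretched-exponentially many clauses to compute the tree, and with polynomially many its accuracy tends to 1/2. The proof determines what a layer learns in this regime: it discards all but its most accurate inputs, and it forms every short, non-degenerate AND and OR of those that remain.

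## 1 Introduction

The Tsetlin Machine of Granmo [1] learns propositional formulas with counters that are only incremented and decremented. It was proposed as an alternative to neural networks, whose strength lies in building features out of other features. Can the counters do the same?

### 1.1 The Deep Tsetlin Machine

Section 6.2 of [1] proposes a fully connected deep architecture. The clause outputs of one machine are the inputs of the next, and every layer is trained on the final label. The hope is that each layer produces abstractions that the following layer can use. No analysis is given, and how best to train the architecture is left open. The difficulty is that a layer is never told what the layers above it need.

### 1.2 State-of-the-art in Convergence Analysis

Convergence of a single layer has been proved for one-bit operators [2] and XOR [3], and more recently for further two-bit and multi-bit operators [4]. Belaid et al. [5] treat conjunctions under a simplified feedback rule. Deep clauses have been studied experimentally [6]. We know of no learning guarantee for more than one layer.

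More is known for neural networks. Malach and Shalev-Shwartz [7] learn tree-structured circuits, and Ren et al. [8] learn random hierarchy models, in both cases with a network wired like the target tree. Daniely [9] uses labels for intermediate concepts. Abbe et al. [10] learn staircase polynomials by layerwise coordinate descent. Ren, Wang and Lee [11] separate logarithmic from constant depth, with a lower bound for spectrally bounded weights. In our setting the wiring is unknown, there is one label, and the lower bound restricts only size and depth.

Read-once formulas have long been learnable under product distributions by special-purpose algorithms [12, 13]. The idea of selecting the best features and combining them, layer after layer, goes back to Ivakhnenko [14]. What is new here is that the Tsetlin Machine feedback rules carry out such a procedure by themselves.

### 1.3 The Compounding Width Problem

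A layer with $m$ inputs may find a given conjunction of $k$ inputs by chance if it has about $m^k$ clauses. Those clauses are the inputs of the next layer. Repeating the argument $d$ times on $o$ original inputs requires width $o^{k^d}$. We call this the *compounding width problem*.

To avoid it, a layer must ignore the useless clauses below it, however numerous they are. It must also find every useful conjunction, although all its clauses see the same examples and the signal is polynomially small.

### 1.4 Paper Contributions

Our learning results use balanced classes, $s=1$, a summation target much larger than the width, and training lengths set from the signal strength of each level.

- We describe what one layer learns when its best inputs are nearly tied, are separated from the rest, and carry a weak signal. Every clause uses only the best inputs, and every short non-degenerate combination of them appears (Theorem 1).
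- We show that every *greedy hierarchy* of such combinations is learned with polynomial width, if a constant rate of extra label noise is added in training (Theorem 2).
- We show that regular AND–OR trees of logarithmic depth (Definition 2) are learned exactly in polynomial time with no added noise, at every fixed noise rate in $[0,1/2)$. This is the main result (Theorem 3).
- We show that constant-depth machines of polynomial size cannot even approximate these trees. For exact computation, the depth we use is optimal up to a factor $O(\log\log o)$ (Theorem 4).

### 1.5 Paper Organization

Section 2 defines the learning problem and Section 3 the machine. Section 4 contains the analysis, and Section 5 discusses its limits.

## 2 The Hierarchical Pattern Recognition Problem

**Input and Output.** Examples $(X,y)\in\{0,1\}^o\times\{0,1\}$ are drawn independently from a distribution $P$ with $P(y=1)=1/2$. We write $Y=2y-1$.

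**Features.** A feature is a Boolean function $g$ of $X$, and $\bar g=1-g$. Its *advantage* is
$$\mathrm{adv}(g)=E[gY]=P(g=y)-\tfrac12 .$$
Note that $\mathrm{adv}(\bar g)=-\mathrm{adv}(g)$.

**Hierarchies.** We consider unlabelled sub-patterns in which each level consists of the most accurate combinations of the level below.

**Definition 1.** Let $H_0,\dots,H_d=\{f\}$ be sets of features. Let $K_0$ consist of the inputs and their negations. Let $K_{i+1}$ consist of the ANDs and ORs of all subsets of $H_i$ and their negations, including the two constants. Suppose $\alpha_i=\max_{g\in K_i}\mathrm{adv}(g)>0$. The sets form a *greedy hierarchy* with parameters $k\ge1$ and $\rho,\Delta\in(0,1]$, and tolerance $\varepsilon<\Delta$, if the following hold.

1. $H_i\subseteq K_i$. Members of $H_i$ have advantage at least $(1-\varepsilon)\alpha_i$. All other members of $K_i$ have advantage at most $(1-\Delta)\alpha_i$.
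2. Each member of $H_{i+1}$ is the AND or the OR of a set $S\subseteq H_i$ with $1\le|S|\le k$. For an AND, the event
$$e_\ell=\bar\ell\wedge\bigwedge(S\setminus\{\ell\})$$
has probability at least $\rho$ for every $\ell\in H_i$. For an OR, the same holds with all members of $H_i$ negated. Also, $P(f=1)\ge\rho$.
3. $\alpha_{i+1}\le\alpha_i/\rho$.

The definition requires neither independence nor a tree structure. Our main instance is the following.

**Definition 2.** A *regular AND–OR tree* of depth $d\ge2$ is a formula $f$ whose levels $1,\dots,d$ alternate between AND and OR gates. Every gate of level $i$ has $k_i\in\{2,\dots,k\}$ children. The leaves, at level 0, are literals of distinct inputs. Under a distribution $\mu$ the leaves are independent and identically distributed. The other inputs have any distribution independent of the leaves.

Let $q_0$ be the probability that a leaf *settles* its parent, that is, equals 0 below an AND or 1 below an OR. Put $q_i=(1-q_{i-1})^{k_i}$, which is the corresponding probability at level $i$. We require
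$$q_0\le\tfrac12,\qquad q_i\le\tfrac13\quad(1\le i<d).$$
A training example is produced by choosing the value of $f$ uniformly, drawing $X$ from $\mu$ conditioned on that value, and flipping the label with probability $\nu<1/2$.

Such trees exist at every depth:

- Ternary trees qualify when $q_0=(1-q_0)^3$, so that every $q_i\approx0.318$.
- For uniform inputs, take each $k_i$ minimal with $q_i\le1/3$. Then $q_i\ge2/9$ and $k_i\le5$.
- For fan-in 6, start from $q_d=1/2$ and solve backwards. The lower $q_i$ stay in $[0.1,1/3]$, and the classes are balanced under $\mu$ itself.

## 3 The Deep Tsetlin Machine

### 3.1 Inference Structure

The *literals* of a layer are its inputs and their negations. The layer has $n$ clauses, half of them positive and half negative. Each clause has one automaton per literal, with states $1,\dots,2N$. The literal is *included* when the state exceeds $N$, and the clause is the AND of its included literals. An empty clause outputs 1 while its layer is being trained and 0 afterwards.

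The first layer reads $X$. Each later layer reads all clause outputs of the preceding one, so its literals are features of $X$. The vote $v$ of a layer is the sum of its positive clause outputs minus the sum of its negative ones. The machine outputs $\hat y=1$ exactly when the last layer has $v\ge0$.

### 3.2 Type I and Type II Feedback

We use Algorithm 1 of [1]. All automata start in state $N$. In each round one example is drawn, and each clause is *selected* independently with probability
$$\frac{T-Y\,\mathrm{clip}(v,-T,T)}{2T}.$$
A selected positive clause receives Type I Feedback if $y=1$ and Type II Feedback if $y=0$. For negative clauses the labels are exchanged.

- **Type I.** An automaton whose literal and clause both equal 1 moves up with probability $(s-1)/s$. Every other automaton moves down with probability $1/s$.
- **Type II.** If the clause equals 1, every automaton whose literal equals 0 moves up.

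The layers are trained in order. Each receives its own number $t$ of fresh examples and is then frozen.

## 4 Theoretical Analysis

### 4.1 Scores and Records

Throughout, $s=1$ and $N>t$. Three simplifications follow.

First, feedback to a selected clause is deterministic. Automata whose literals are the same function of $X$ therefore always have the same state. We identify them and regard the literals as a set $\mathcal L$ of features.

Second, each selection probability is within $n/(4T)$ of $1/2$. Hence training can be coupled to *fair selection*, in which the selections are independent fair coins, with error probability at most
$$n^2t/(4T).\tag{1}$$
Under fair selection the clauses are independent given the examples.

Third, a negative clause is a positive clause for the opposite label. It suffices to study one positive clause.

Let $C_\tau$ be that clause at the start of round $\tau$, and let $U_\tau$ indicate that it is selected. The *score* of a literal $\ell$ is
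$$b_\ell(\tau)=-\sum_{\sigma\le\tau}U_\sigma Y_\sigma\,C_\sigma(X_\sigma)\,\bar\ell(X_\sigma).$$
A *reset* is a round with $U=1$, $y=1$ and $C(X)=0$. Let $R(\tau)$ count the resets. Define the *record* and the *deficit* of $\ell$ by
$$\hat b(\tau)=\max_{0\le\sigma\le\tau}\ \max_{\ell\in\mathcal L}b_\ell(\sigma),\qquad D_\ell=\hat b-b_\ell .$$

**Lemma 1.** *The automaton of $\ell$ is in state $N+b_\ell-R$. The record equals $R$ when the clause is empty and $R+1$ otherwise. In particular, included literals have deficit zero.*

*Proof.* The first claim restates the feedback rules. The second follows by induction. In a round where the clause outputs 1, $R$ is unchanged. Included literals are true and keep the score $R+1$, while the other scores start at most at $R$ and rise by at most one. In a round where the clause outputs 0, either nothing changes, or a reset raises $R$ by one and empties the clause. ∎

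### 4.2 What One Layer Learns

Fix a level $i$ of a greedy hierarchy with tolerance $\varepsilon$. Write $H=H_i$, $\alpha=\alpha_i$, $M=\max(|H_i|,|H_{i+1}|)$ and $c=2^{14}/\Delta^2$. A layer is *admissible for level $i$* if:

- **(A1)** $H_i\subseteq\mathcal L\subseteq K_i$ and $|\mathcal L|\le n^2$.
- **(A2)** $\alpha\le\varepsilon$, and $|\mathrm{adv}(\bar C\wedge\ell)|\le\varepsilon\,(P(C=0)+\alpha)$ for every conjunction $C$ over $\mathcal L$ and every $\ell\in\mathcal L$.
- **(A3)** $n\ge(2M/\alpha)^B$, $\;T,N\ge n^4$, and $c\ln n\le\alpha^2t\le2c\ln n$.

Condition (A2) says that the failure of a clause reveals little about the label. We take $\varepsilon>0$ sufficiently small in terms of $k,\rho,\Delta$, and then $B$ sufficiently large. Put
$$\Lambda=\varepsilon\ln n,\qquad \omega=\sqrt{t\Lambda},\qquad w=\Delta\alpha t/32 .$$
Then $M,t\le n^\varepsilon$, $\Lambda\ge1$, and
$$\Lambda\le\varepsilon\omega\le\varepsilon^2t,\qquad 6\varepsilon\alpha t\le\omega\le\sqrt\varepsilon\,w.\tag{2}$$

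As a proof device, we allow selection with probability $(1+Y_\tau\psi_\tau(X_\tau))/2$. The *tilt* $\psi_\tau$ is a function determined by the earlier rounds, with supremum norm $\|\psi_\tau\|\le1/2$. Fair selection is the case $\psi=0$. Put
$$\Psi(\tau)=\sum_{\sigma\le\tau}\|\psi_\sigma\|,\qquad Z(\tau)=\sum_{\sigma\le\tau}P(C_\sigma=0).$$
In such expressions, $P$ and $E$ average over a fresh example with the clause and tilt held fixed.

**Lemma 2.** *Consider an admissible layer and any tilts. With probability at least $1-4n^{-6}$, the following hold at every $\tau\le t$ with $\Psi(\tau)\le w$:*

*(a) $Z(\tau)\le8\alpha t$, and $|b_\ell(\tau)-\frac12\mathrm{adv}(\ell)\tau|\le2w$ for all $\ell\in\mathcal L$.*

*(b) If $\tau\ge t/2$, then $D_\ell(\tau)\ge4w$ for all $\ell\notin H$.*

*Outside a further event of probability $2n^{-3\varepsilon}$, also:*

*(c) $\big|b_\ell(\tau)-\frac12\alpha\tau+\frac12\sum_{\sigma\le\tau}E[C_\sigma\bar\ell\psi_\sigma]\big|\le4\omega$ for all $\ell\in H$.*

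*Proof.* The expected increment of $b_\ell$ is
$$-\tfrac12E[C\bar\ell\,(Y+\psi)]=\tfrac12\mathrm{adv}(\ell)+\tfrac12\mathrm{adv}(\bar C\wedge\bar\ell)-\tfrac12E[C\bar\ell\psi].\tag{3}$$
Apply (A2) to a literal and its negation, with $\varepsilon\le1/16$. This shows that the expected increment of $R$ is at least
$$\tfrac14P(C=0,y=1)=\tfrac18\big(P(C=0)+\mathrm{adv}(\bar C)\big)\ge\tfrac7{64}P(C=0)-\tfrac1{64}\alpha .$$

By the maximal Azuma–Hoeffding inequality, each of these processes stays within $x$ of its summed expected increments, except with probability $2e^{-x^2/2t}$. Take $x=w$ for $R$ and for all literals. Since $w^2/2t\ge8\ln n$, the total failure probability is at most $4n^{-6}$. On the remaining event, Lemma 1, (3) and (A2) give
$$\tfrac7{64}Z-\tfrac1{64}\alpha t-w\;\le\; R\;\le\;\hat b\;\le\;\tfrac12\alpha t+\tfrac32w+\tfrac1{32}(Z+\alpha t).$$
As $w\le\alpha t/32$, it follows that $Z\le8\alpha t$. The middle terms on the right of (3) therefore sum to at most $5\varepsilon\alpha t\le w/2$ in absolute value. This proves (a).

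For $\tau\ge t/2$, a literal outside $H$ trails the most accurate literal by at least $\Delta\alpha t/4-4w=4w$. This proves (b).

For (c), take $x=3\omega$ for the members of $H$. The failure probability is at most $2Me^{-9\Lambda/2}\le2n^{-3\varepsilon}$. The remaining errors total at most $5\varepsilon\alpha t+\varepsilon\alpha t/2\le\omega$. ∎

The next lemma removes the compounding width problem. Its bound does not deteriorate with the number of useless literals, up to the limit in (A1).

**Lemma 3.** *Consider an admissible layer under fair selection, and let $S\subseteq H$ define an AND gate of $H_{i+1}$. Outside a set of example sequences of probability at most $18n^{-3\varepsilon}$, the clause ends with exactly $S$ included with conditional probability at least $1/(2\sqrt n)$.*

*Proof.* We construct a law $Q$ that steers the clause to $S$ by changing only the selections. We then bound its likelihood ratio against fair selection. Put
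$$c_0=10^3k^2c/\rho^3,\qquad c_1=\sqrt{32c_0}/\rho,\qquad c_2=8(c_1+9)/\rho,$$
$$r_0=\lceil4c_1^2\Lambda\rceil,\qquad t_3=\lceil16kr_0/\rho\rceil,\qquad t_1=\lceil t/2\rceil,\qquad t_2=t-t_3 .$$
By (2), for small $\varepsilon$,
$$(c_1+c_2)\omega\le w,\qquad c_2\omega/t\le\tfrac12,\qquad t_3+1\le\omega,\qquad t_2-t_1\ge t/4 .$$
The tilts below keep $\Psi\le w$. We work on the event that Lemma 2(a)–(c) hold up to time $t_2$.

**Phase 1: lowering the competitors.** In rounds $1,\dots,t_1$ use $\psi=c_2(\omega/t)\bigwedge S$. For $\ell\in S$ we have $\bar\ell\psi=0$. For $\ell\in H\setminus S$,
$$\tfrac12\sum_{\sigma\le t_1}E[C_\sigma\bar\ell\psi]\ge\frac{c_2\omega}{2t}\big(\rho t_1-Z(t_1)\big)\ge\frac{c_2\rho\omega}{8}=(c_1+9)\omega.\tag{4}$$
Since $\psi\ge0$, Lemma 2(c) bounds all scores in $H$ so far by $\alpha t_1/2+4\omega$. Lemma 2(a) bounds all other scores by $(1-\Delta)\alpha t_1/2+2w\le\alpha t_1/2$. Hence
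$$D_\ell(t_1)\le8\omega\qquad(\ell\in S).\tag{5}$$

**Phase 2: bringing $S$ close to the record.** At time $\tau\in[t_1,t_2]$ put $r=r_0+t_2-\tau$. For $\tau<t_2$, the tilt of the next round is
$$\psi=-\frac4r\sum_{\ell\in S}D_\ell\,\frac{e_\ell}{P(e_\ell)} .$$
Call time $\tau$ *safe* if every literal outside $S$ has positive deficit, and this tilt satisfies $\|\psi\|\le1/2$ and $\Psi(\tau+1)\le w$. From the first unsafe time onwards, the phase uses $\psi=0$ instead.

Let $\ell_*$ have the smallest deficit in $S$, and put
$$V=D_{\ell_*}^2+\sum_{\{\ell,\ell'\}\subseteq S}(D_\ell-D_{\ell'})^2 .$$
There are at most $k^2$ squares in $V$, and $\max_SD_\ell\le\sqrt{2V}$. The events $e_\ell$ for $\ell\in S$ are disjoint, so
$$\|\psi\|^2\le32V/(\rho r)^2.\tag{6}$$

At a safe time the clause contains only members of $S$. If $\ell\in S$ and $D_\ell>0$, then $\ell$ is excluded, so $C=1$ on $e_\ell$. By (3), the increment $x_\ell$ of $b_\ell$ therefore satisfies
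$$\big|E\,x_\ell-\alpha/2-2D_\ell/r\big|\le\zeta\qquad(\ell\in S),$$
where $\zeta=\varepsilon\alpha$ for an empty clause and $\zeta=2\alpha/\rho$ otherwise. In the second case we used $E[C\bar\ell Y]=\mathrm{adv}(C)-\mathrm{adv}(C\wedge\ell)$ and Property 3 of Definition 1.

A non-empty clause over $S$ has $P(C=0)\ge\rho$, so at most $8\alpha t/\rho$ safe rounds have a non-empty clause. Summing over the safe rounds gives
$$\sum\zeta^2\le\varepsilon^2\alpha^2t+32\alpha^3t/\rho^3\le66c\Lambda/\rho^3.\tag{7}$$

No literal outside $S$ can raise the record in a safe round. The new smallest deficit in $S$ is thus at most $|D_{\ell_*}-x_{\ell_*}|$. Hence the new value of $V$ satisfies $V'\le V-2G+k^2$, where
$$G=D_{\ell_*}x_{\ell_*}+\sum_{\{\ell,\ell'\}\subseteq S}(D_\ell-D_{\ell'})(x_\ell-x_{\ell'}).$$
Here we used that the nonzero increments of a round have the same sign. By Cauchy–Schwarz, $|G|\le k\sqrt V$ and $EG\ge2V/r-2k\zeta\sqrt V$. Using $4k\zeta\sqrt V\le V/r+4k^2\zeta^2r$, we obtain
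$$\frac{V'}{r-1}-\frac Vr=\frac{V'-V+V/r}{r-1}\le-\frac{2V}{r^2}+8k^2\zeta^2+\frac{2k^2}r+\xi,\tag{8}$$
where $\xi=-2(G-EG)/(r-1)$.

The variable $\xi$ has conditional mean zero and lies in an interval of length $8k\sqrt V/r$. By Hoeffding's lemma, $\exp\big(\sum(\xi-V/r^2)/(8k^2)\big)$, stopped at the first unsafe time, is a supermartingale. Except with probability $e^{-3\Lambda}$, the sum $\sum(\xi-V/r^2)$ therefore never exceeds $24k^2\Lambda$.

By (5), the initial value of $V/r$ is at most $256k^2\Lambda$. Also $\sum1/r\le\ln t\le\Lambda$. Summing (8) and using (7) gives
$$\frac{V(\tau)}{r(\tau)}+\sum_{t_1\le\sigma<\tau}\frac{V(\sigma)}{r(\sigma)^2}\le c_0\Lambda\tag{9}$$
for every $\tau\le t_2$ whose earlier times in this phase were all safe.

We check that such a $\tau$ is itself safe. By (6) and (9), the next tilt has $\|\psi\|^2\le c_1^2\Lambda/r_0\le1/4$. The squared norms of the Phase 2 tilts, including the next one, sum to at most $c_1^2\Lambda$. Their norms therefore sum to at most $c_1\omega$, and $\Psi(\tau+1)\le w$. The Phase 2 tilts are nonpositive, so Lemma 2(c) and (4) give
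$$b_\ell\ge\tfrac12\alpha\tau-4\omega\quad(\ell\in S),\qquad b_\ell\le\tfrac12\alpha\tau-5\omega\quad(\ell\in H\setminus S).$$
Together with Lemma 2(b), every literal outside $S$ has deficit at least $\omega$.

Thus the whole phase is safe. At time $t_2$, the literals outside $S$ have deficit at least $\omega$, and those in $S$ have deficit at most $\sqrt{2c_0\Lambda r_0}\le r_0$.

**Phase 3: including $S$.** In the last $t_3$ rounds, select the clause exactly when $y=0$ and $e_\ell$ holds for some excluded $\ell\in S$. There are no resets. No literal outside $S$ becomes included, because $t_3+1\le\omega$. Each selection therefore raises an excluded member of $S$, and $2kr_0$ selections suffice to include them all.

Until then, a round is selected with probability at least
$$\tfrac12\big(P(e_\ell)-\mathrm{adv}(e_\ell)\big)\ge\tfrac12(\rho-2\alpha/\rho)\ge\rho/4 .$$
By the Chernoff bound, this phase fails with probability at most $e^{-r_0/2}\le e^{-3\Lambda}$.

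**The likelihood ratio.** Put $\chi_\tau=(2U_\tau-1)Y_\tau\psi_\tau(X_\tau)$. On the support of $Q$, its likelihood ratio against fair selection is
$$2^{t_3}\prod_{\tau\le t_2}(1+\chi_\tau).$$
Under $Q$, the conditional mean of $\chi_\tau$ is at most $\|\psi_\tau\|^2$, and $|\chi_\tau|\le\|\psi_\tau\|$. Hoeffding's lemma and Markov's inequality give $\sum\chi_\tau\le\frac32\sum\|\psi_\tau\|^2+3\Lambda$, except with probability $e^{-3\Lambda}$.

On the events above, $\sum\|\psi_\tau\|^2\le(c_1^2+c_2^2)\Lambda$. The ratio is then at most $e^{c_3\Lambda}$, with $c_3$ depending only on $k,\rho,\Delta$. Choose $\varepsilon\le1/(2c_3)$, so that it is at most $\sqrt n$.

In total, with $Q$-probability at least $1-9n^{-3\varepsilon}$, the clause ends as $S$ and the ratio is at most $\sqrt n$. The examples have the same law under both measures. By Markov's inequality, this event has conditional $Q$-probability at least $1/2$ outside a set of example sequences of probability $18n^{-3\varepsilon}$. Dividing by $\sqrt n$ proves the lemma. ∎

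**Theorem 1.** *For all $k,\rho,\Delta$ there are $\varepsilon>0$ and $B$ such that a layer admissible for level $i$, trained with $s=1$, has the following properties with probability at least $1-n^{-\varepsilon}$.*

1. *Positive clauses include only members of $H_i$. Negative clauses include only their negations.*
2. *Every AND gate of $H_{i+1}$ is a positive clause. The negation of every OR gate is a negative clause.*

*In particular, the literal set $\mathcal L'$ of the next layer satisfies $H_{i+1}\subseteq\mathcal L'\subseteq K_{i+1}$.*

*Proof.* By (1), passing to fair selection costs at most $1/n$. Lemma 1 and Lemma 2(b) give the first property, except with probability $4n^{-5}$. Each polarity has $n/2$ clauses, independent given the examples. By Lemma 3, a given gate is missed with probability at most $18n^{-3\varepsilon}+e^{-\sqrt n/4}$. There are at most $n^\varepsilon$ gates. For large $B$ the errors total at most $n^{-\varepsilon}$. ∎

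### 4.3 Learning Greedy Hierarchies

**Theorem 2.** *Fix $k,\rho,\Delta$, and take $\varepsilon$ from Theorem 1. Consider a greedy hierarchy with these parameters and tolerance $\varepsilon$, with $o\le M$ and all $|H_i|\le M$. Flip each training label independently with probability $(1-\varepsilon)/2$. Then a machine with $d+1$ layers and $s=1$ computes $f$ exactly with probability at least $1-\delta$, for suitable widths, training lengths, $T$ and $N$, all polynomial in $M,d,1/\alpha_0,1/\delta$.*

*Proof.* Flipping multiplies every advantage by $\varepsilon$, so it preserves the hierarchy. It also gives $|E[Y\mid X]|\le\varepsilon$, which implies (A2). Append the level $H_{d+1}=\{f\}$, viewing $f$ as the OR of itself.

The $\alpha_i$ are nondecreasing. Hence one polynomial width $n$ satisfies (A3) at all levels, as well as $(d+1)n^{-\varepsilon}\le\delta$. Theorem 1 passes (A1) from each layer to the next. In the last layer the vote is $v=n_+f-n_-\bar f$ with $n_+\ge0$ and $n_-\ge1$. Thus $\hat y=f$. ∎

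**Remark 1.** The near-ties in Definition 1 are a real restriction. If one input is clearly the most accurate, then $H_0$ is a singleton, and in this regime every layer merely reproduces it.

### 4.4 Learning AND–OR Trees Without Added Noise

Let $f$ be a regular AND–OR tree. Covariances below are taken under $\mu$. All $q_i$ lie in $[2^{-k},1-2^{-k}]$, where for $q_0$ we use $1-kq_0\le q_1\le1/3$. The input marginal of $P$ is at least $\mu/2$, and
$$\mathrm{adv}(g)=\kappa\,\mathrm{Cov}(g,f),\qquad\kappa=\frac{1-2\nu}{2q_d(1-q_d)}\le2^k.\tag{10}$$

**Lemma 4.** *The levels of the tree form a greedy hierarchy with tolerance zero, $\rho=2^{-k(k+1)-1}$ and $\Delta=4^{-k}/6$. Moreover, $\alpha_d=1/2-\nu$ and $2^{-k}\le\alpha_i/\alpha_{i+1}\le2/3$.*

*Proof.* A node is *pivotal* if changing its value changes $f$. A node of level $i$ is pivotal with probability $I_i=\prod_{j>i}(1-q_{j-1})^{k_j-1}$, and its covariance with $f$ is $q_i(1-q_i)I_i$. The ratio of these covariances at levels $i$ and $i+1$ is
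$$\frac{q_i}{1-q_{i+1}}\in\Big[q_i,\frac1{2-q_i}\Big]\subseteq\big[2^{-k},\tfrac23\big].\tag{11}$$
Nodes of one level are independent under $\mu$, which gives Property 2. Given (11), it remains to prove Property 1. This is immediate at level 0.

For $i\ge1$, assume by duality that level $i$ consists of AND gates. Write $p=1-q_{i-1}$, $q=q_i$ and $I=I_i$. We measure covariances with $f$ in units of $q(1-q)I$, so that each gate has value 1. Constants and negated monotone functions have value at most 0, by Harris's inequality. Three cases remain.

*An AND of $j\ge2$ gates.* Set the gates $g_1,\dots,g_j$ to 1 in turn. The covariance is
$$q^j(1-q)\sum_{a=1}^j\mu(g_a\text{ is pivotal}\mid g_1=\dots=g_{a-1}=1).$$
A term vanishes if $g_a$ shares its parent with an earlier gate. Otherwise the conditioning has the same effect as conditioning the earlier parents to equal 1. These parents are not the root, so each equals 1 with probability at least $2/3$. The term is therefore at most $(3/2)^{a-1}I$. As $q\le1/3$, the value is at most $6(2^{-j}-3^{-j})\le5/6$.

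*Any AND $A$ of nodes of level $i-1$.* Suppose $A$ uses $a_g$ children of gate $g$, and put $u_g=(1-p^{a_g})/(1-q)$. Then
$$E_\mu[A\mid\text{level }i]=\prod_g(1-u_g+u_gg).$$
So the value of $A$ is the mean value of the AND of a random set $J$ of gates, which contains each $g$ independently with probability $u_g$. It is at most $1-\frac16\Pr(|J|\ne1)$.

If some gate is partly used, then $u_g\ge1-p\ge2^{-k}$ and $1-u_g\ge p^{k-1}(1-p)\ge4^{-k}$, so $\Pr(|J|\ne1)\ge4^{-k}$. Otherwise $J$ is deterministic. Unless $A$ is a single gate, its value is thus at most $1-\Delta$.

*An OR of children of $j\ge1$ different gates.* It is false with probability at most $(1-p)^j$, and then those gates are 0. Setting them to 0 in turn lowers the mean of $f$ by at most $qI\sum_{a=0}^{j-1}(1-q)^{-a}$. By (11) and $p\ge1/2$, the value is at most
$$\sum_{a=1}^j(2/3)^a(1/2)^{j-a}=4\big((2/3)^j-(1/2)^j\big)\le5/6 .\qquad∎$$

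Far from the root, the rest of the tree plays the role of label noise. To show this we use the two-function inequality of O'Donnell, Saks, Schramm and Servedio [15]. Suppose a randomized decision tree computes $f$ on independent bits and reads each bit with probability at most $\theta$. Then every Boolean $g$ satisfies
$$|\mathrm{Cov}(f,g)|\le\theta\sum_j\mathrm{Inf}_j(g),\tag{12}$$
where $\mathrm{Inf}_j(g)$ is the probability that resampling bit $j$ changes $g$.

**Lemma 5.** *Fix $k$, $\nu$, $\varepsilon>0$ and $\gamma$. If $h=d-i$ is sufficiently large, then (A2) holds for every literal set $\mathcal L\subseteq K_i$ with $|\mathcal L|\le2^{2\gamma h}$.*

*Proof.* By Lemma 4, $(1/2-\nu)2^{-kh}\le\alpha_i\le(2/3)^h$, so $\alpha_i\le\varepsilon$ for large $h$.

Take the nodes of level $i-1$ as variables. If $i=0$, take the leaves instead, fix the other inputs, and average over them at the end. Evaluate the tree by visiting children in random order, stopping when a gate is settled. At each level of the path to a variable, an earlier sibling settles the gate with probability at least $2^{-k-1}$, independently across levels. Hence (12) holds with $\theta=(1-2^{-k-1})^h$.

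The function $g=\bar C\wedge\ell$ has a disjunctive normal form with at most $|\mathcal L|k^{2h+2}$ terms. A term of length greater than $u$ has probability at most $(1-2^{-k})^u$. For some $u=O(h)$, deleting these terms leaves a function $g'\le g$ with $\mu(g\ne g')\le\varepsilon\alpha_i/\kappa$.

On an input that satisfies $g'$, at most $u$ variables can change its value. Thus
$$\sum_j\mathrm{Inf}_j(g')\le2u\,\mu(g'=1)\le4u\,P(C=0).$$
Equations (10) and (12) give $|\mathrm{adv}(g)|\le4\kappa u\theta\,P(C=0)+\varepsilon\alpha_i$. Finally, $4\kappa u\theta\le\varepsilon$ for large $h$. ∎

Near the root, only a bounded number of input patterns remain.

**Lemma 6.** *Let $z(X)$ take at most $m$ values, called patterns, each with probability at least $\pi>0$. Suppose the inputs of a layer are functions of $z$, that $f$ is a non-constant function of these inputs, and that $y$ is $f$ flipped with probability $\nu<1/2$. Under fair selection, this layer and two more give $\hat y=f$ with probability at least $1-\delta$, for widths and training lengths depending only on $m,\pi,\nu,\delta$.*

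*Proof.* Let $\mathcal Z$ be a set of patterns with $f=1$. Suppose each pattern with $f=0$ falsifies some literal that is true throughout $\mathcal Z$. Consider the following sequence of correctly labelled examples: each member of $\mathcal Z$ appears $m$ times, and then each pattern with $f=0$ appears once.

Let a positive clause be selected on exactly this sequence. The first part leaves the literals true throughout $\mathcal Z$ in state $N$ and lowers all others by at least $m$. Only the former can become included in the second part, after which every pattern with $f=0$ is rejected. Thus
$$\mathcal Z\subseteq\{C=1\}\subseteq\{f=1\}.\tag{13}$$
For large $t$, the sequence occurs as a subsequence of the examples with probability close to one. Each clause then selects exactly this subsequence with probability $2^{-t}$. So for large $n$, with probability close to one, some clause satisfies (13). The same holds for negative clauses and $\bar f$.

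In the first layer, apply this to each singleton $\{z\}$ with $f(z)=1$, obtaining clauses $C_z$. In the second layer, the literals $\bar C_z$ let us apply it to negative clauses and the whole set $\{f=0\}$. This yields a clause equal to $\bar f$, so $f$ is a literal of the third layer.

It now suffices to show three things in the third layer: non-empty positive clauses include $f$, non-empty negative clauses include $\bar f$, and some negative clause equals $\bar f$. By symmetry we argue for positive clauses.

If $\nu=0$, then $b_f-b_\ell$ never decreases. By Lemma 1, every non-empty clause includes $f$. Applying (13) to $\{f=1\}$ supplies a clause equal to $f$.

Let $\nu>0$. The processes $b_f$ and $b_f-b_\ell$, for $\ell\ne f$, have expected increments
$$\tfrac12(1-2\nu)P(C=1,f=0)\qquad\text{and}\qquad\tfrac12(1-2\nu)P(C=1,\ell\ne f).$$
These are nonnegative, and at least $(1-2\nu)\pi/2$ when the clause is empty. A non-empty clause is reset with probability at least $\pi\nu/2$. So each of these at most $2^m$ processes gains at least a positive constant in expectation over any two rounds. By Azuma's inequality there is $c'>0$ such that, on any fixed interval of length $j$, all of them gain at least $c'j$, except with probability $O(e^{-c'j})$.

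Two facts follow for any fixed $\tau\in[t/2,t]$. First, all other literals trail $f$ by $c't/2$, except with probability $e^{-\Omega(t)}$. Second, $D_f(\tau)\le2x$ except with probability $O(e^{-c'x})$, uniformly in $t$. Indeed, a larger deficit requires one of the processes to lose more than $x$ on an interval $[0,\sigma]$ or $[\sigma,\tau]$, whose length must exceed $x$.

Choose $x$ large. Then choose $u$ so that the last $u$ examples contain $2x+1$ with $f=y=0$, with probability close to one. Suppose both facts hold at time $t-u$, with $t$ large. A clause that is then selected only on those examples ends as $f$. Hence, outside a set of example sequences of small probability, each clause ends as $f$ with conditional probability at least $2^{-u-1}$.

This bound does not depend on $t$. Choose $n$ so that some clause succeeds, and then $t$ so that the first fact holds for all clauses at time $t$, both with probability close to one. ∎

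**Theorem 3.** *Fix $k\ge2$, $a\ge1$, $\nu\in[0,1/2)$ and $\delta>0$. Let $f$ be a regular AND–OR tree of sufficiently large depth $d$, with fan-ins at most $k$, among $o\le2^{ad}$ inputs. There is a fully connected Deep Tsetlin Machine with at most $d$ layers, $s=1$, and widths, $T$ and $N$ polynomial in $o$, with the following property. After training on $O(d/\alpha_0^2)=o^{O(1)}$ examples drawn as in Definition 2, it computes $f$ on all of $\{0,1\}^o$ with probability at least $1-\delta$.*

*The hyper-parameters depend on the tree only through $d$, $q_0$ and the fan-ins. They do not depend on which inputs are leaves, on their signs, or on the wiring.*

*Proof.* Take $\rho,\Delta$ from Lemma 4 and $\varepsilon,B$ from Theorem 1. With $h=d-i$, give layer $i+1$ width $n=2^{\gamma h}$ and a training length as in (A3). Put $T=N=2^{4\gamma d}$.

We have $|H_i|\le k^h$ and $\alpha_i\ge(1/2-\nu)2^{-kh}$. A large constant integer $\gamma$ therefore ensures (A3) and $|\mathcal L|\le n^2$ for all $h\ge2$. Next choose a constant $h_0\ge3$ such that Lemma 5 applies for $h>h_0$ and $\sum_{h>h_0}2^{-\varepsilon\gamma h}\le\delta/3$.

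Apply Theorem 1 to the first $d-h_0$ layers in turn. Except with probability $\delta/3$, the resulting literal set lies between $H_{d-h_0}$ and $K_{d-h_0}$. These literals determine $f$. They are functions of the at most $k^{h_0+1}$ nodes of level $d-h_0-1$, and every assignment to those nodes has probability bounded below by a constant.

Lemma 6 supplies three final layers, with failure probability $\delta/3$. For large $d$, their coupling error (1) is below $\delta/3$. The bound on the number of examples follows from (A3) and $\alpha_{i+1}\ge\frac32\alpha_i$. Since $o\ge2^d$, all quantities are polynomial in $o$. ∎

**Remark 2.** For the ternary tree of Section 2, (11) gives $\alpha_i/\alpha_{i+1}\approx0.4656$. A tree with $m=3^d$ leaves is therefore learned from $O(m^{1.4})$ examples.

### 4.5 Shallow Machines Fail

We use three published results.

- **Fourier tails [16].** A $\pm1$-valued function computed by an AND/OR circuit of depth $L$ and size $\Sigma$ has Fourier weight at most $2\Sigma\,2^{-j^{1/L}/20}$ above degree $j$.
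- **Switching lemma [17].** Leave each variable free with probability $p$, and fix the others uniformly. A conjunctive normal form of width $D$ then has a decision tree of depth at most $D$, except with probability $(5pD)^D$.
- **Noise sensitivity [18].** Flip each bit of a uniform input with probability $\beta$. The sign of a degree-$D$ polynomial changes with probability at most $2^{O(D)}\beta^{1/(4D+6)}$.

The use of restrictions together with noise sensitivity follows Gopalan and Servedio [19].

**Theorem 4.** *Let $f$ be a regular AND–OR tree of depth $d$ with fan-ins at most $k$. Consider any Tsetlin Machine with $L$ layers and $W$ clauses in total.*

*(a) If it computes $f$, then $4LW^2(W+m)\ge2^{(m-1)^{1/L}/20}$, where $m=2^{\lfloor d/2\rfloor}$. Hence $W\ge\exp(\Omega(2^{d/(2L)}))$ for fixed $L$, and $W=2^{O(d)}$ requires $L=\Omega(d/\log d)$.*

*(b) If $k$ and $L$ are fixed and $W=2^{O(d)}$, its accuracy on noise-free balanced examples is at most $1/2+2^{-\Omega(d)}$.*

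*Proof.* (a) We have $x\oplus x'=(x\wedge\bar x')\vee(\bar x\wedge x')=(x\vee x')\wedge(\bar x\vee\bar x')$. Applying this recursively, and making surplus children neutral, we can substitute literals and constants for the inputs so that $f$ becomes the parity of $m$ bits.

The mean vote differs by at least 1 between the two parity classes. So some clause of the last layer, viewed as a $\pm1$-valued function, has a top Fourier coefficient of magnitude at least $1/W$. By De Morgan's laws, this clause has a levelled AND/OR circuit of depth $L$ and size at most $2L(W+m)$. The Fourier tail bound with $j=m-1$ gives the claim.

(b) Fix the non-informative inputs. Put $\sigma=4^{-k}$ and $\beta=(1+\sigma)^{-d/2}$. Obtain $X'$ from $X\sim\mu$ by resampling each leaf with probability $\beta$. Let $\varrho_i$ be the correlation between the two values of a node of level $i$. Then $\varrho_0=1-\beta$ and, with $p=1-q_{i-1}$,
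$$\varrho_i=\frac{(p+(1-p)\varrho_{i-1})^{k_i}-p^{k_i}}{1-p^{k_i}}\le(1-\sigma)\varrho_{i-1}+\sigma\varrho_{i-1}^2 .$$
The inequality holds because the fraction is the generating function of a binomial variable conditioned to be positive, which is at least 2 with probability at least $\sigma$. Thus $\varrho_i/(1-\varrho_i)$ falls by a factor of at least $1+\sigma$ per level, and $\varrho_d\le\beta$.

Write $\mathsf Ag(X)=E[g(X')\mid X]$. This operator is self-adjoint with eigenvalues in $[0,1]$, so $\mathrm{Var}(\mathsf Af)\le\beta$. Therefore
$$|\mathrm{Cov}(f,\hat y)|\le|\mathrm{Cov}(\mathsf Af,\hat y)|+\|\hat y-\mathsf A\hat y\|_2\le\sqrt\beta+\sqrt{\Pr(\hat y(X)\ne\hat y(X'))}.\tag{14}$$

The pair $(X,X')$ can also be generated in three steps.

1. Fix each leaf to its non-settling value with probability $1-2q_0$.
2. Leave each remaining leaf free with probability $\sqrt\beta$, and fix the others uniformly.
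3. Draw the free leaves uniformly, and flip each in $X'$ with probability $(1-q_0)\sqrt\beta$.

Split the second step into $L$ restrictions with parameter $\beta^{1/(2L)}$, and apply the switching lemma to one layer at a time. For a large constant $D$, all clauses become decision trees of depth at most $D$, except with probability $W(5D\beta^{1/(2L)})^D=2^{-\Omega(d)}$. The vote is then a polynomial of degree at most $D$, so the third step changes $\hat y$ with probability $2^{-\Omega(d)}$. Equations (14) and (10), averaged over the non-informative inputs, complete the proof. ∎

## 5 Conclusion and Further Work

Layer-by-layer training with the original feedback rules can build logarithmically many levels of abstraction. On regular AND–OR trees, each layer away from the root recovers the next level of hidden gates as explicit clauses, from the label alone. The resulting classifier is exact, and no constant-depth machine of polynomial size approximates it.

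The analysis covers a particular regime. It uses $s=1$, a summation target so large that resource allocation is inactive, and training lengths tuned to within a constant factor. The polynomial exponents are large, and we have not optimized them. It remains open whether similar guarantees hold for larger $s$, for simultaneous training of all layers, or for irregular trees whose gates differ widely in accuracy.
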